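\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\per}{per}

\title{Radius allocation in spatial matching: activation is optimal\\ at every budget in high dimensions or under scarce supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
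A platform divides a budget of service radius among its supply nodes before supply and demand are placed uniformly in $[0,1]^k$, in order to maximize the expected number of matches. Ameen and Yu found an asymptotically optimal allocation when the budget per node tends to zero, and left the other regimes open. We solve the large-market problem at every fixed budget per node in two settings: in all sufficiently high dimensions when supply does not exceed demand, and in every dimension $k\ge2$ when supply is at most a small absolute fraction of demand. In both settings the optimum is essentially unique and uses a single positive radius. Below a critical budget it leaves a positive fraction of the supply idle, and from that budget on it is uniform. For balanced markets in the remaining dimensions, we prove the same structure at small budgets when $k\ge2$, and optimality of the uniform allocation at large budgets when $k\ge3$. The proofs combine a convexity property of the marginal value of a supply node with a Peierls argument whose constants do not depend on the dimension.
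\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A drone or a vehicle can serve only the requests within its range, and a worker can take only the jobs whose attributes are close to their own. When range is drawn from a shared resource, a platform must decide how to divide it before it knows where the requests will appear. It can equip all units alike, equip only some of them, or run a mixed fleet of short-range and long-range units.

If the budget limits the total \emph{volume} of the service regions, the uniformity principle of Ameen, Sentenac and Yu~\cite{ASY} favors equal ranges. Ameen and Yu~\cite{AY} showed that a budget on the total \emph{radius} behaves differently in dimensions $k\ge2$. The ranking of two allocations can reverse as the budget grows. Moreover, when the budget per node tends to zero, it is asymptotically optimal to \emph{activate} a few nodes with a common radius and give nothing to the others. They left open the optimal allocation in all other regimes.

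The difficulty at a fixed budget per node is competition. A positive fraction of the supply nodes now contend for the same demand, and no formula for the matching size is available. A mixed fleet is also a plausible optimum. A radius budget makes volume cheap for long-range nodes, and such nodes could collect the demand that short-range nodes leave behind. This leads to the question of the paper: \emph{Does the platform ever need more than one positive radius, and when should it activate every node?}

Our first result answers this question at every budget in two settings. The first is any sufficiently high dimension, with no more supply than demand. This includes the balanced market of~\cite{AY}. The second is any dimension $k\ge2$, including the plane, with supply at most a small absolute fraction of demand. In both settings one positive radius suffices, and every allocation that differs macroscopically from the optimal one loses a positive fraction of the matches. There is a single critical budget, and the uniform allocation is asymptotically optimal exactly at and above it.

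Our second result treats balanced markets without assuming that the dimension is high. Activation is optimal at small fixed budgets for every $k\ge2$. For every $k\ge3$, the uniform allocation is optimal once its mean degree exceeds that of an activated node in the sparse limit by an absolute constant.

\subsection{Related literature}

\paragraph{Flexibility design.}
The closest papers are~\cite{AY} and~\cite{ASY}, which we compare with our results in Section~\ref{sec:results}. For non-spatial random graphs, \cite{ASY2} compares flexibility allocations through exact matching rates. Such formulas rely on locally tree-like structure~\cite{BLS}, which geometric graphs lack. We certify optimality without computing the matching rate. The starting point is the concavity of the expected rank of a Poisson sample from a matroid, due to Dughmi, Roughgarden and Yan~\cite{DRY}.

\paragraph{Matching random points.}
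For $k\ge3$, two Poisson processes of equal intensity admit an invariant matching whose edge length has tail $Ce^{-\gamma r^k}$~\cite{HPPS}. Our argument needs finer information, namely the probability that one additional supply node is of no use, up to a factor close to one. This probability is governed by regions of local imbalance between the two sides. Such regions have been studied numerically on diluted lattices in~\cite{BBID}.

\paragraph{Random fields and containers.}
In a balanced market, fluctuations of supply and demand act as a random field. We use the idea of Ding and Zhuang~\cite{DZ} of flipping the disorder inside a contour, together with the coarse-graining of Fisher, Fr\"ohlich and Spencer~\cite{FFS}. A related lattice model with hard constraints is treated in~\cite{JKK}. In high dimensions our graphs are too sparse for a cell of mutually compatible nodes to contain many points. We therefore obtain the cost of a contour from graph containers, in the manner of Kleitman and Winston~\cite{KW} and Sapozhenko~\cite{Sap}. See~\cite{PS} for contour arguments on high-dimensional lattices.

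\subsection{Problem setup}

Fix a dimension $k\ge2$ and a \emph{supply ratio} $\sigma\in(0,1]$. There are $n$ demand nodes and $\lfloor\sigma n\rfloor$ supply nodes, with independent uniform locations in $[0,1]^k$. The \emph{balanced} market $\sigma=1$ is the model of~\cite{AY}. An allocation is a deterministic vector $\R=(r_i)$ of nonnegative radii, and supply node $i$ is compatible with the demand nodes within Euclidean distance $r_in^{-1/k}$. Let $\mu_n(\R)$ be the expected size of a maximum matching. For a budget $b>0$, set
\[
 \OPT_n(b):=\max\Big\{\mu_n(\R):\sum_i r_i\le nb\Big\}.
\]

For $0<p\le\sigma$ and $\rho>0$, the \emph{activation allocation} $\A_n(p,\rho)$ gives radius $\rho$ to the first $\lfloor pn\rfloor$ supply nodes and radius zero to the rest. The case $p=\sigma$ is the \emph{uniform allocation}. The limit
\[
 \Phi(p,\rho):=\lim_{n\to\infty}\mu_n(\A_n(p,\rho))/n
\]
exists by Lemma~\ref{lem:linear} below. We say that $(p,\rho)$ \emph{solves the budget} $b$ if $p\rho=b$ and the following hold.
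\begin{itemize}
\item \emph{Optimality:} $\OPT_n(b)/n\to\Phi(p,\rho)$.
\item \emph{Uniqueness:} all feasible allocations $\R_n$ with $\mu_n(\R_n)=\OPT_n(b)-o(n)$ satisfy
$\|\R_n^\downarrow-\A_n(p,\rho)\|_1=o(n)$, where $\R_n^\downarrow$ is the decreasing rearrangement.
\end{itemize}
No bound is imposed on individual radii.

Let $\kappa_k$ be the volume of the unit ball, let $z_k$ be the positive solution of $e^z=1+kz$, and put $r_\star:=(z_k/\kappa_k)^{1/k}$. This is the activation radius found in~\cite{AY} for vanishing budgets. Note that $z_k\ge z_2>1.25$ and $z_k\ge\log k$.

\subsection{Main results}\label{sec:results}

Throughout, $C$ and $\gamma$ denote positive absolute constants that may change from line to line. In particular, they do not depend on $k$.

\begin{theorem}[Optimal allocation at every budget]\label{thm:all}
There are absolute constants $k_0$ and $\sigma_0\in(0,1)$ with the following property. Suppose that
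\[
 \text{\rm(A)}\quad k\ge k_0\ \text{ and }\ \sigma\le1,
 \qquad\text{or}\qquad
 \text{\rm(B)}\quad k\ge2\ \text{ and }\ \sigma\le\sigma_0.
\]
Then every budget $b>0$ is solved by a pair $(p(b),\rho(b))$. There is a critical budget $b_{\rm c}=b_{\rm c}(k,\sigma)\in(0,\infty)$ such that
\[
 p(b)<\sigma\quad\text{for }b<b_{\rm c},
 \qquad\qquad
 p(b)=\sigma\quad\text{for }b\ge b_{\rm c}.
\]
Moreover, for all $b\le b_{\rm c}$,
\begin{equation}\label{eq:window}
 \big|\kappa_k\rho(b)^k-z_k\big|\le\min\{0.035,\ C/\log k\}.
\end{equation}
\end{theorem}

\begin{remark}[The optimal policy]
Under (A) or (B), the platform should spend its budget on activating nodes at a radius close to $r_\star$ until none is idle. From then on it should enlarge all radii together. Taking $b=b_{\rm c}$ in~\eqref{eq:window} locates the transition, since $\rho(b_{\rm c})=b_{\rm c}/\sigma$.
\end{remark}

\begin{theorem}[Balanced markets at small and large budgets]\label{thm:balanced}
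Let $\sigma=1$. There is an absolute constant $c_0$ such that the following hold.
\begin{enumerate}[label=\rm(\roman*)]
\item If $k\ge2$ and $0<b\le\sigma_0r_\star/2$, then $b$ is solved by a pair $(p,\rho)$ with $p<1$.
\item If $k\ge3$ and $c:=\kappa_kb^k\ge z_k+c_0$, then $b$ is solved by the uniform pair $(1,b)$, and
\[
 e^{-c}\le1-\Phi(1,b)\le(1+C/c)\,e^{-c}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
We do not compute $k_0$, $\sigma_0$ or $c_0$. For balanced markets, the theorems do not cover intermediate budgets when $3\le k<k_0$, and they cover only small budgets when $k=2$.
\end{remark}

\paragraph{Discussion and comparison to~\cite{AY,ASY}.}
At a fixed budget, \cite{AY} compares pairs of allocations that satisfy majorization and support conditions. Its optimization over all allocations requires $b\to0$, where competition disappears. Our theorems optimize over all allocations in the presence of competition, and identify the optimizer.

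The proof studies the probability $\psi(r)$ that one extra supply node of radius $r$ increases the matching. The uniformity principle~\cite{ASY} rests on concavity of this function in the volume $v=\kappa_kr^k$. That property alone allows $\psi$ to have many convex and concave stretches as a function of $r$. We prove that $e^v(1-\psi)$ is also convex in $v$. As a result, an estimate of $\psi$ at a single radius rules out all mixed fleets at once. Section~\ref{sec:allocation} gives this reduction, and Section~\ref{sec:circuit} proves the estimate.

\section{Proof of the allocation theorems}\label{sec:allocation}

We write $c=\kappa_k\rho^k$ and $v=\kappa_kr^k$ throughout. The volume of a set $X$ is $|X|$, and the cardinality of a finite set $F$ is $\#F$. We use the Mecke formula, the Harris--FKG inequality and the formulas for differentiating Poisson expectations in the intensity, as given in~\cite[Chapters 4, 19, 20]{LP}. Proofs of the lemmas in this section are in Appendix~\ref{app:allocation}.

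\subsection{The marginal value of a supply node}

Rescale the unit cube to a cube $\Lambda_n$ of volume $n$. Put $L_n=\lfloor\log n\rfloor$ and embed $\Lambda_n$ in a flat torus $\T_n$ of side $n^{1/k}+10L_n$, so that $|\T_n|=n+o(n)$. Let demand be a unit Poisson process on $\T_n$. For a finite measure $\nu$ on $\T_n\times[0,L_n]$, let $\M(\nu)$ be the expected matching size when the locations and radii of supply form an independent Poisson process of intensity $\nu$. Let $\nu_{p,\rho}$ describe supply of radius $\rho$ with intensity $p$ on $\Lambda_n$.

In the market $\nu_{p,\rho}$, let $\psi_n(r)=\psi_n(r;p,\rho)$ be the probability that an extra supply node of radius $r\le L_n$, placed uniformly in $\T_n$, increases the matching size. Then, uniformly in $p$,
\begin{equation}\label{eq:derivative}
 \partial_p\M(\nu_{p,\rho})=n\,\psi_n(\rho;p,\rho)+o(n).
\end{equation}
The marginal values bound the performance of every allocation.

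\begin{lemma}[Linear upper bound]\label{lem:linear}
The limit $\Phi$ exists and is continuous, and $\M(\nu_{p_n,\rho_n})/n\to\Phi(p,\rho)$ whenever $(p_n,\rho_n)\to(p,\rho)$. Suppose that, along a subsequence, $(p_n,\rho_n)\to(p,\rho)$ and $\psi_n(\cdot\,;p_n,\rho_n)\to\psi$ locally uniformly. Then, along that subsequence, all allocations with $\sum_ir_i=O(n)$ satisfy
\[
 \frac{\mu_n(\R_n)}n\le\Phi(p,\rho)-p\,\psi(\rho)+\frac1n\sum_i\psi(r_i)+o(1).
\]
\end{lemma}

Define $H_n(v):=e^v(1-\psi_n(r))$. Without competition, an extra node is useless only if its ball is empty, and $H_n\equiv1$. Thus $H_n$ is the factor by which competition increases the probability of being useless.

\begin{lemma}[Convexity of the competition factor]\label{lem:convex}
The function $H_n$ is convex and nondecreasing, with $H_n(0)=1$. Both $H_n$ and $H_n'$ are jointly continuous in $(v,p,\rho)$.
\end{lemma}

To bound $H_n$, consider independent Poisson processes $S$ and $D$ of supply and demand in $\reals^k$, with intensities $p\le1$ and $1$. Each supply node $x$ serves the ball $B(x)$ of radius $\rho$ and volume $c$. Add a supply node $o$ at the origin whose ball $K$ has volume $v$. A \emph{circuit} is a minimal finite set of supply nodes that cannot all be matched. By Hall's theorem, a circuit $T$ has exactly $\#T-1$ demand neighbors, and it is connected through them. Let $Z_v$ be the supremum of the sizes of the circuits containing $o$, with $Z_v=0$ if there is none.

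An extra supply node is useless exactly when it lies in a circuit. Adding supply destroys no circuit, and the empty margin in $\T_n$ prevents circuits from wrapping around the torus. Hence
\begin{equation}\label{eq:H-circuit}
 H_n(v)\le1+e^v\,\Prob(Z_v\ge2).
\end{equation}

\begin{proposition}[Circuit estimate]\label{prop:circuit}
There are absolute constants $c_0$ and $\sigma_0>0$ such that the following hold.
\begin{enumerate}[label=\rm(\alph*)]
\item If $k\ge3$, $p\le1$ and $c\ge c_0$, then $\Prob(Z_{c+1}\ge2)\le Ce^{-c}/c$ and $\E Z_c\le Cc$.
\item If $k\ge2$, $p\le\sigma_0$ and $c\ge1$, then $\Prob(Z_{c+1}\ge2)\le e^{-c-1}/200$.
\end{enumerate}
\end{proposition}

The next lemma turns this estimate at one volume into a supporting line at all radii.

\begin{lemma}[Supporting line]\label{lem:line}
Let $c\ge1.2$ and $0<\eta\le1/200$. Let $H$ be convex and nondecreasing on $[0,\infty)$, with $H(0)=1$ and $H(c+1)\le1+\eta$, and let $\beta$ be a subgradient of $H$ at $c$. Put $\psi(r)=1-e^{-v}H(v)$ and
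\[
 \lambda=\frac{kc}{\rho}e^{-c}\big(H(c)-\beta\big),\qquad
 \theta=\psi(\rho)-\lambda\rho,\qquad
 \Delta(r)=\theta+\lambda r-\psi(r).
\]
Then $\lambda>0$ and the following hold.
\begin{enumerate}[label=\rm(\roman*)]
\item We have $\theta<0$ if $c\le z_k-7\eta$, and $\theta>0$ if $c\ge z_k+7\eta$. This uses $H$ only on $[0,c+1]$.
\item If $\theta\ge0$, then $\Delta(r)>0$ for all $r\notin\{0,\rho\}$.
\item If $z_k-7\eta\le c\le v\le z_k+7\eta$, then $\Delta(r)\ge\gamma kz_k(1-\rho/r)^2$.
\end{enumerate}
\end{lemma}

\subsection{Activation is optimal}\label{sec:optimal}

Fix $b$, let $c_b=\kappa_k(b/\sigma)^k$, and consider the pairs $(p,\rho)$ with $p\rho=b$ and
\[
 c\in\mathcal I:=\big[\max\{c_b,z_k-7\eta\},\ \max\{c_b,z_k+7\eta\}\big].
\]
All of them have $p\le\sigma$. Take $\eta=C/z_k$ in case (A), $\eta=C/c_b$ in Theorem~\ref{thm:balanced}(ii), and $\eta=1/200$ otherwise. Enlarging $k_0$ and $c_0$ ensures that $\eta\le1/200$, and so $c\ge1.2$. In case (B) and in Theorem~\ref{thm:balanced}(i), these pairs have $p\le\sigma_0$. In all cases, \eqref{eq:H-circuit} and Proposition~\ref{prop:circuit} give
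\[
 H_n(c+1)\le1+\eta\qquad\text{for every }c\in\mathcal I.
\]

Let $\theta_n(c)=\psi_n(\rho)-\rho\psi_n'(\rho)$, computed in the market $\nu_{b/\rho,\rho}$. This function is continuous in $c$. By Lemma~\ref{lem:line}(i), it is positive at the right endpoint of $\mathcal I$. If it is negative at the left endpoint, choose $c_n\in\mathcal I$ with $\theta_n(c_n)=0$. Otherwise the left endpoint must be $c_b$, and we choose $c_n=c_b$, which gives $p_n=\sigma$.

The functions $H_n$ at these parameters are convex and lie between $1$ and $e^v$. Every subsequence therefore has a further subsequence along which $(p_n,\rho_n)\to(p,\rho)$, $H_n\to H$ locally uniformly, and $H_n'(c_n)$ converges to a subgradient $\beta$ of $H$ at $c$. Lemma~\ref{lem:line} applies to the limit, with
\[
 \theta\ge0,\qquad\theta(\sigma-p)=0.
\]
In particular, $p\psi(\rho)=\sigma\theta+\lambda b$. Lemma~\ref{lem:linear} now gives, along this subsequence and for all allocations with $\sum_ir_i=O(n)$,
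\begin{equation}\label{eq:certificate}
 \frac{\mu_n(\R_n)}n\le\Phi(p,\rho)-\lambda\Big(b-\frac1n\sum_ir_i\Big)-\frac1n\sum_i\Delta(r_i)+o(1).
\end{equation}

Applying this to the other activation allocations shows that $(p,\rho)$ is the unique maximizer of $\Phi$ subject to $p\rho=b$ and $p\le\sigma$. Hence $(p,\rho)$ does not depend on the subsequence. Since $\Delta\ge0$, it follows that $\OPT_n(b)/n\to\Phi(p,\rho)$.

If $\R_n$ is feasible and asymptotically optimal, both subtracted terms in~\eqref{eq:certificate} tend to zero. The function $\Delta$ is continuous, positive outside $\{0,\rho\}$, and at least $\lambda r-1$. Therefore
\[
 \sum_i\min\{r_i,|r_i-\rho|\}=o(n),\qquad\sum_ir_i=nb+o(n),
\]
which gives $\|\R_n^\downarrow-\A_n(p,\rho)\|_1=o(n)$. Since the original subsequence was arbitrary, $(p,\rho)$ solves $b$.

This proves Theorem~\ref{thm:balanced}(i). In Theorem~\ref{thm:balanced}(ii) we have $\mathcal I=\{c_b\}$, so $p=1$. The bounds on $\Phi(1,b)$ follow by integrating~\eqref{eq:derivative}, since $1\le H_n(c)\le1+C/c$ for every $p\le1$.

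\subsection{The critical budget}

Assume (A) or (B), and let $\mathcal B=\{b:p(b)=\sigma\}$. A budget belongs to $\mathcal B$ exactly when $\Phi(\sigma,b/\sigma)\ge\Phi(p,b/p)$ for all $p\le\sigma$, so $\mathcal B$ is closed in $(0,\infty)$. It contains every $b$ with $c_b\ge z_k+7\eta$ and no $b$ with $c_b<z_k-7\eta$. It remains to show that $\mathcal B$ is a half-line, since~\eqref{eq:window} then follows from $c\in\mathcal I$.

Suppose that $b_1<b_2$, with $b_1\in\mathcal B$ and $b_2\notin\mathcal B$. Use subscripts for the objects constructed in Section~\ref{sec:optimal} at these two budgets. Then $\theta_2=0$ and $z_k-7\eta\le c_1<c_2\le z_k+7\eta$. Put $p'=b_1/\rho_2$, so that $\sigma/2\le p'<p_2<\sigma$. Apply~\eqref{eq:certificate} at $b_1$ to $\A_n(p',\rho_2)$. By Lemma~\ref{lem:line}(iii),
\begin{equation}\label{eq:gap}
 \Phi(\sigma,\rho_1)-\Phi(p',\rho_2)\ge\gamma kz_k(\sigma-p')^2/\sigma.
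\end{equation}
Next apply~\eqref{eq:certificate} at $b_2$ to $\A_n(\sigma,\rho_1)$. Since $\lambda_2=\psi_2(\rho_2)/\rho_2$,
\[
 \Phi(\sigma,\rho_1)\le\Phi(p_2,\rho_2)-(p_2-p')\psi_2(\rho_2).
\]
The quantity $-p\,\partial_p\psi_n(\rho;p,\rho)$ is the expected number of supply nodes whose removal makes a useless extra node useful. Each such node lies in every circuit through the extra node. So this quantity is at most
\[
 \chi:=\sup\big\{\E(Z_c-1)_+:p\le\sigma,\ |c-z_k|\le0.1\big\}.
\]
Integrating~\eqref{eq:derivative} and passing to the limit gives
\[
 \Phi(p_2,\rho_2)-\Phi(p',\rho_2)\le(p_2-p')\psi_2(\rho_2)+\chi(p_2-p')^2/\sigma.
\]
Together with~\eqref{eq:gap}, these bounds force $\chi\ge\gamma kz_k$.

In case (A), Proposition~\ref{prop:circuit}(a) gives $\chi\le Cz_k$, a contradiction when $k_0$ is large. In case (B) we may assume $k<k_0$. Counting paths from $o$ gives $\chi\le\sum_{j\ge1}(\sigma(z_k+1)^2)^j$, a contradiction when $\sigma_0$ is small. This completes the proof of Theorem~\ref{thm:all}.

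\section{Proof of the circuit estimate}\label{sec:circuit}

At $p=1$ the two sides of the market are symmetric, and we must rule out large regions dominated by excess supply. We show that exchanging supply and demand inside such a region would enlarge the maximum independent set by more than its fluctuations allow. Small circuits are then counted directly. Throughout this section $c\ge1$ and $v\in\{c,c+1\}$, so the radius of $K$ is at most $2\rho$. Proofs of the lemmas are in Appendix~\ref{app:circuit}.

\subsection{Two tools}

Let $Pf(x)$ be the average of $f$ over $B(x)$. For a set $X$ of finite volume, define the perimeter
\[
 \per(X):=\int_X(1-P\one_X).
\]

\begin{lemma}[Perimeter]\label{lem:per}
The spectrum of $P$ on $L^2(\reals^k)$ lies in $[-1/4,1]$. Moreover:
\begin{enumerate}[label=\rm(\alph*)]
\item $\|\one_X-P\one_X\|_2^2\ge\gamma\per(X)$.
\item For every integer $m\ge1$ and every grid of cubes $Q$ of side $m\rho/\sqrt{k+2}$,
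\[
 \sum_Q\min\{|Q\cap X|,|Q\setminus X|\}\le Cm\per(X).
\]
\end{enumerate}
\end{lemma}

From now on, \emph{nodes} are the supply and demand points other than $o$. Two nodes are \emph{adjacent} if they are within distance $\rho$, whatever their types, and graph distances refer to this adjacency. A bounded set $\Omega$ has two \emph{sides}, $\Omega$ and $\Omega^c$. An adjacent pair \emph{crosses} $\Omega$ if its nodes lie on different sides. A finite set $F$ of nodes is \emph{$\Omega$-linked} if it can be ordered so that each $t\in F$ satisfies one of the following.
\begin{enumerate}[label=(L\arabic*)]
\item The node $t$ is within graph distance one of a node that lies in $K$ or in a crossing pair.
\item The node $t$ is within graph distance two of a node $t'$ such that at least half of $B(t')$ is covered by $K$, the side opposite to $t'$, and the balls of the elements of $F$ that precede $t$.
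\end{enumerate}

\begin{lemma}[Union bound over linked sets]\label{lem:link}
Fix $\Omega$ and $f\ge0$, and let supply and demand be independent Poisson processes with intensities at most one. To each set $F$ of $f$ typed points associate an event $\mathcal E(F)$. Suppose that $\mathcal E(F)$ has probability at most $q$ whenever a deterministic set of at most $3f$ typed points, containing $F$, is added to the configuration. Then
\[
 \Prob\big(\mathcal E(F)\text{ holds for some $\Omega$-linked $F$ with }\#F=f\big)
 \le(Cc)^{4f}e^{2+2\per(\Omega)/c}\,q.
\]
\end{lemma}

\subsection{Contours and defects}\label{sec:contours}

In Sections~\ref{sec:contours}--\ref{sec:large}, we take $k\ge3$ and $c\ge c_0$, with $c_0$ large. By monotonicity we may take $p=1$. Tile $\reals^k$ by \emph{cells}, which are cubes of side $16\rho/\sqrt{k+2}$. A cell has diameter at most $16\rho$. Since $(4/k)^{k/2}\le\kappa_k\le(2\pi e/k)^{k/2}$, its volume $V$ satisfies
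\begin{equation}\label{eq:cell}
 2^kc\le V\le8^kc.
\end{equation}

Let $\Lambda\supset K$ be a large cube made of cells. Circuits are finite, so it suffices to prove bounds for $\omega=(S\cap\Lambda,D)$ that are uniform in $\Lambda$. A set of nodes is \emph{independent} if it contains no adjacent supply--demand pair. Demand nodes farther than $\rho$ from $\Lambda$ are isolated; we include them in every independent set and do not count them. Let $\alpha(\omega)$ be the maximum size of an independent set. Let $\omega^\Omega$ be obtained by reversing the type of every node in $\Omega\cap\Lambda$. For deterministic $\Omega$, it has the same law as $\omega$.

Choose a maximum independent set in the compatibility graph of $\omega$ with $o$ added, and remove $o$ from it to obtain $I$. All choices are made by fixed measurable rules. Then $\#I\ge\alpha(\omega)-1$. Every element of a circuit is missed by some maximum matching, so by K\H{o}nig's theorem it lies in no minimum vertex cover. Thus $I\cup\{o\}$ contains every circuit.

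Let $\Sigma\subset\Lambda$ be the union of the cells in which $I$ has more supply than demand. A \emph{defect} is a supply node of $I$ outside $\Sigma$, or a demand node of $I$ inside $\Sigma$. Join two faces of $\partial\Sigma$ if they are within distance $3\rho$, and call the resulting components \emph{contours}. Each contour $\Gamma$ is a cycle modulo two, so it bounds a finite union of cells $\Omega_\Gamma$, which lies in its convex hull. The set $\Sigma$ is the symmetric difference of all the $\Omega_\Gamma$. An adjacent pair crosses at most one of them.

Starting from the seed $o$, build a family by applying these rules until nothing more can be added.
\begin{enumerate}[label=(R\arabic*)]
\item With a contour $\Gamma$, add every defect within graph distance one of a pair that crosses $\Omega_\Gamma$.
\item With a defect, add every defect within graph distance two. With $o$, add every defect within graph distance one of a node in $K$.
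\item With a defect or with $o$, add every contour within Euclidean distance $3\rho$.
\end{enumerate}
The $3\rho$-neighborhood $\mathcal N$ of the family is connected and meets no contour outside the family. If $\mathcal N\subset\Omega_\Gamma$ for such a contour $\Gamma$, discard the family and restart with seed $\Gamma$. The diameters of the seeds increase, so this process stops.

Let $J$ be the set of defects in the final family, and let $\Omega\subset\Lambda$ be the symmetric difference of the sets $\Omega_\Gamma$ over its contours. A pair that crosses one of these sets also crosses $\Omega$. By the stopping rule,
\begin{equation}\label{eq:agree}
 \Sigma\text{ and }\Omega\text{ agree on }\mathcal N.
\end{equation}

Let $\Gamma_1,\dots,\Gamma_j$ be the contours used as seeds, where $j\ge0$. We claim that every circuit $T\ni o$ satisfies
\begin{equation}\label{eq:contain}
 T\subset\{o\}\cup\Omega_{\Gamma_1}\cup\dots\cup\Omega_{\Gamma_j}\cup\Omega\cup J.
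\end{equation}
If not, some $t\in T$ in the right-hand side shares a demand neighbor with some $t'\in T$ outside it. Suppose first that $t=o$ with $j\ge1$, or that $t\in\Omega_{\Gamma_i}$ with $i<j$. Then $t'$ is within $3\rho$ of a discarded seed, so it lies in the region bounded by the next seed, a contradiction. In the remaining cases, either $t$ belongs to the final family, or the two-step path from $t$ to $t'$ crosses $\Omega_\Gamma$ for one of its contours. Then $t'\in\mathcal N\setminus\Omega$ is a defect by~\eqref{eq:agree}, and (R1) or (R2) puts it in $J$. This proves~\eqref{eq:contain}.

We next encode $J$ by a small subset $F$. Start with $F=R=\varnothing$ and examine the defects $t\in J$ in the order in which they were added. If the part of $B(t)$ on the same side of $\Omega$ as $t$ has volume at least $c/2$ outside $R$, add $t$ to $F$ and add that part to $R$. The set $F$ is $\Omega$-linked by (R1) and (R2). Let $w(x)$ be the fraction of $B(x)$ on the side opposite to $x$, so that $\int w=2\per(\Omega)$. Then
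\begin{equation}\label{eq:E}
 J\subset E:=\{w+P\one_R\ge1/2\},\qquad
 |E|\le4\per(\Omega)+2c\,\#F,\qquad |R|\ge c\,\#F/2.
\end{equation}
We call $\per(\Omega)+c\,\#F$ the \emph{order} of the configuration.

Two cells with a common face lie in one cube of the doubled grid, or in one cube of its diagonal shift by a cell. By Lemma~\ref{lem:per}(b), $\partial\Omega$ is therefore covered by at most $C\per(\Omega)/V$ doubled cubes. In particular,
\begin{equation}\label{eq:minper}
 \per(\Omega)\ge\gamma2^kc\qquad\text{if }\Omega\ne\varnothing.
\end{equation}
Every point of $E$ is within $2\rho$ of $F\cup\partial\Omega$. If the order is at most $N$, where $N\ge c$, the connected set $\mathcal N$ is thus covered by $CN/c$ balls of radius $C\rho$. Its convex hull contains the origin. Consequently, for an absolute constant $C_0$:
\begin{itemize}
\item Every circuit through $o$ lies within distance $C_0\rho N/c$ of the origin.
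\item The set $\Omega$ belongs to the following deterministic family $\mathcal F_N$. Its members are the unions of cells in $\Lambda$ that have perimeter at most $N$, and whose boundary lies within $C_0\rho$ of a curve from the origin of length at most $C_0\rho N/c$.
\end{itemize}

\subsection{The gain from exchanging supply and demand}

Let $\Pi$ consist of the supply nodes in $\Omega$ and the demand nodes outside $\Omega$. These are the demand nodes of $\omega^\Omega$. Let $\Pi'$ consist of all other nodes. We write $\Pi(X)$ for the number of nodes of $\Pi$ in $X$, and similarly for other point sets. By~\eqref{eq:agree}, the defects in $\mathcal N$ are exactly the nodes of $I\cap\Pi'$ in $\mathcal N$. Let $\Pi_0$ be the set of nodes of $\Pi$ that belong to a pair crossing $\Omega$ or are adjacent to $J$.

\emph{The set $(I\setminus J)\cup\Pi_0$ is independent in $\omega^\Omega$.} Suppose that it contains adjacent nodes $x\in\Pi'$ and $y\in\Pi$. Then $x\in I\setminus J$. If $y\in\Pi_0$, then $x$ lies in $\mathcal N$, so it is a defect, and (R1) or (R2) puts it in $J$. If $y\notin\Pi_0$, then $x$ and $y$ belong to $I$ and lie on the same side, so they had opposite types in $\omega$. Both cases are impossible.

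\emph{The set $I_0:=J\cup(\Pi\cap I)\cup(\Pi\setminus\Pi_0)$ is independent in $\omega$.} Indeed, an adjacent supply--demand pair in $I_0$ either meets $J$ or crosses $\Omega$. In both cases its nodes in $\Pi$ belong to $\Pi_0$, so the whole pair would lie in $I$.

Since $\Pi_0\setminus I=\Pi\setminus I_0$, the first statement gives
\begin{equation}\label{eq:gain}
 \alpha(\omega^\Omega)-\alpha(\omega)\ge\#(\Pi\setminus I_0)-\#J-1.
\end{equation}
In each cell, defects make up at most half of $I$. By~\eqref{eq:agree}, it follows that
\begin{equation}\label{eq:majority}
 \#(J\cap Q)\le\#(I_0\cap\Pi\cap Q)\qquad\text{for every cell }Q.
\end{equation}

To bound~\eqref{eq:gain} from below, we construct regions $X^-$ and $X^+$ that contain the supply and the demand of $I_0$, respectively. Fix a small absolute constant $\eps>0$. Start with $F'=\varnothing$ and
\[
 X^-=(\Omega\setminus R)\cup(E\setminus\Omega),\qquad
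 X^+=(\Omega^c\setminus R)\cup(E\cap\Omega).
\]
While some supply node $t\in I_0$ has $P\one_{X^+}(t)>\eps$, add it to $F'$ and delete $B(t)$ from $X^+$. Treat the demand nodes of $I_0$ and the region $X^-$ in the same way. All selected nodes lie in the bounded set
\[
 E':=E\cup\{w+P\one_E>\eps\},
\]
so the procedure stops. Finally, delete $\{P\one_{X^+}>\eps\}$ from $X^-$ and $\{P\one_{X^-}>\eps\}$ from $X^+$, simultaneously. Because $I_0$ is independent, the regions contain its supply and demand at every stage. The final regions depend only on $(\Omega,F,F')$, and
\begin{equation}\label{eq:degree}
 P\one_{X^+}\le\eps\ \text{ on }X^-,\qquad P\one_{X^-}\le\eps\ \text{ on }X^+.
\end{equation}

Put
\[
 Y=(X^-\cap\Omega)\cup(X^+\setminus\Omega),\qquad
 Y'=(X^+\cap\Omega)\cup(X^-\setminus\Omega),\qquad L=|Y^c|.
\]
Then $I_0\cap\Pi\subset Y$ and $J\subset Y'$. Let $\Theta$ be the union of the cells $Q$ with $|Y\cap Q|<|Q|/4$. Using~\eqref{eq:majority} in these cells, we obtain
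\begin{equation}\label{eq:G}
 \alpha(\omega^\Omega)-\alpha(\omega)+1\ge G:=\Pi(Y^c)-\Pi(Y\cap\Theta)-\Pi'(Y'\setminus\Theta).
\end{equation}

\begin{lemma}[Volume gain]\label{lem:volume}
There are absolute constants $\eps,\gamma_0>0$ with the following property. Let $\Omega$ be a finite union of cells. Suppose that $X^-$ and $X^+$ differ from $\Omega$ and $\Omega^c$ by bounded sets and satisfy~\eqref{eq:degree}. Then
\[
 L-|Y\cap\Theta|-|Y'\setminus\Theta|\ge\gamma_0L,
 \qquad\per(\Omega)\le CL.
\]
\end{lemma}

Suppose that the order lies in $(N/2,N]$, where $N\ge c$. By~\eqref{eq:E}, $|E'|\le CN$. Since $R\subset Y^c$, we have $c\,\#F\le2L$. Each selection into $F'$ deletes volume at least $\eps c$, so $\eps c\,\#F'\le L+|E|$. Together with Lemma~\ref{lem:volume}, these bounds give
\begin{equation}\label{eq:scale}
 N+c\,\#F'\le CL.
\end{equation}

Now fix deterministic data $(\Omega,F,F')$ of this order that satisfy~\eqref{eq:scale}. Then $\Pi$ is a unit Poisson process, and $\Pi'$ is a Poisson process of intensity at most one. Lemma~\ref{lem:volume} and Poisson tail bounds give $\Prob(G<3\gamma_0L/4)\le e^{-\gamma L}$. Adding at most $3\#F+\#F'$ nodes changes $G$ by at most $CL/c\le\gamma_0L/4$.

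We sum over $F'\subset E'$ by the Mecke formula and over $F$ by Lemma~\ref{lem:link}. A factor $2^{3f}$ accounts for the elements of $F'$ among the points added in that lemma. For each fixed set, the probability that $\Omega$ equals this set, the order lies in $(N/2,N]$, and $G<\gamma_0L/2$ is at most
\begin{equation}\label{eq:nogain}
 \sum_{f\le N/c}(Cc)^{4f}e^{2+2N/c}\,2^{3f}\sum_{m\ge0}\frac{(CN)^m}{m!}e^{-\gamma(N+cm)}
 \le\exp\Big(\frac{CN\log c}{c}+CNe^{-\gamma c}-\gamma N\Big).
\end{equation}
For large $c_0$, the right-hand side is at most $e^{-\gamma N/2}$.

\subsection{Large circuits are rare}\label{sec:large}

If $G\ge\gamma_0L/2$, then~\eqref{eq:G} and~\eqref{eq:scale} give $\alpha(\omega^\Omega)-\alpha(\omega)\ge\tau N$ for an absolute constant $\tau>0$. The next lemma shows that this is also unlikely.

\begin{lemma}[Fluctuations under exchanges]\label{lem:flip}
For $k\ge3$, $c\ge c_0$ and $N\ge c$, we have $\#\mathcal F_N\le e^{CN/c}$ and
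\[
 \Prob\big(\alpha(\omega^\Omega)-\alpha(\omega)\ge\tau N\text{ for some }\Omega\in\mathcal F_N\big)
 \le C\exp\big(-\gamma c(N/c)^{1/4}\big).
\]
\end{lemma}

Sum~\eqref{eq:nogain} over $\mathcal F_N$, add the bound of Lemma~\ref{lem:flip}, and sum over dyadic ranges of the order. This yields
\begin{equation}\label{eq:order}
 \Prob(\text{the order exceeds }N)\le C\exp\big(-\gamma c(N/c)^{1/4}\big),\qquad N\ge c.
\end{equation}

Let $u$ exceed a large absolute constant $C_1$, put $N=c(\log u)^8$, and suppose that the order is at most $N$. If $\Omega\ne\varnothing$, then $2^k\le C(\log u)^8$ by~\eqref{eq:minper}. All circuits through $o$ then lie in a fixed ball of volume
\[
 c\,\big(C_0(\log u)^8\big)^k\le uc/10.
\]
If $\Omega=\varnothing$, then by~\eqref{eq:contain} they lie in $\{o\}\cup E$. The set $E$ is determined by $F$, and $|E|\le2N\le uc/10$.

A Poisson variable of mean at most $uc/10$ exceeds $0.9\,uc$ with probability at most $e^{-uc}$. In the second case we also sum over $F$ by Lemma~\ref{lem:link}, at a cost of at most $(Cc)^{CN/c}\le e^{uc/2}$. Adding~\eqref{eq:order} gives
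\begin{equation}\label{eq:tail}
 \Prob(Z_v>uc)\le Ce^{-\gamma c(\log u)^2}+2e^{-uc/2}\le e^{-2c}u^{-2},\qquad u\ge C_1.
\end{equation}
In particular, $\E Z_c\le Cc$.

\subsection{Small circuits}

Now let $v=c+1$ and $c\ge c_0$. Assume either that $k\ge3$ and $p\le1$, or that $k=2$ and $p\le\sigma_0$. Put $\delta_0=1/144$, and consider a circuit $T\ni o$ with $\#T\ge2$. For independent Poisson variables $\xi,\xi'$ with means $x,y$, and for $0<\vartheta\le1$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
 \Prob(\xi\le\xi'+m)\le\vartheta^{-m}\exp\big(-(1-\vartheta)x+(\vartheta^{-1}-1)y\big).
\end{equation}

\paragraph{Circuits within distance $\delta_0\rho$ of the origin.}
Let $t$ be the farthest node of $T$, at distance $\delta\rho$. A coordinate of a uniform point in $B(0)$ has a symmetric unimodal density, so $|B(0)\cup B(t)|\ge c(1+\delta/2)$. The number of demand nodes in this union is at most one more than the number of nodes of $S$ closer to the origin than $t$. Apply~\eqref{eq:chernoff} with $m=1$, $y=pc\delta^k$ and $\vartheta=\sqrt{p\delta^k}+1/c$. The resulting bound is at most
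\[
 e^2c\exp\big(-c-c\delta/2+3c\sqrt{p\delta^k}\big)\le e^2c\,e^{-c-c\delta/4},
\]
provided that $\sigma_0\le1/144$. By the Mecke formula, the probability of such a circuit is at most
\begin{equation}\label{eq:tight}
 Cpc^2e^{-c}\int_0^{\delta_0}k\delta^{k-1}e^{-c\delta/4}\,d\delta
 \le\begin{cases}Ce^{-c}/c,&k\ge3,\\ Cpe^{-c},&k=2.\end{cases}
\end{equation}

\paragraph{The remaining circuits.}
Fix an absolute constant $\eps'\le\delta_0/4$. List $T\setminus\{o\}$ so that each node shares a demand neighbor with $o$ or with an earlier node. Start with $U=K$ and $F=\varnothing$. Whenever the next node $t$ has $|B(t)\setminus U|>\eps'c$, add $t$ to $F$ and $B(t)$ to $U$. The set $F$ is $\varnothing$-linked at every stage. At the end, $T\setminus\{o\}\subset\widehat U:=\{P\one_U\ge1-\eps'\}$. Therefore
\begin{equation}\label{eq:U}
 D(U)\le S(\widehat U),\qquad |\widehat U|\le2|U|,\qquad
 |U|\ge c\max\{1+\delta_0/4,\ \eps'\#F\},
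\end{equation}
where the last bound uses a node of $T$ farther than $\delta_0\rho$ from the origin.

Suppose first that $k=2$. Take $\vartheta=\delta_0/16$ and $\sigma_0\le\vartheta^2/2$. If $\#F=f$, then~\eqref{eq:chernoff} with $m=3f$ gives the bound
\[
 \vartheta^{-3f}e^{-(1-2\vartheta)|U|}\le C^fe^{-(1+\gamma)c-\gamma cf}.
\]
By Lemma~\ref{lem:link}, the total probability over all $F$ is at most $Ce^{-(1+\gamma)c}$.

For $k\ge3$ we use the following form of the Brunn--Minkowski inequality.

\begin{lemma}\label{lem:BM}
For any $1<u_0<u_1$ there are $\eps',\zeta>0$, independent of $k\ge3$, such that $u_0c\le|U|\le u_1c$ implies $|U|^{1/2}-|\widehat U|^{1/2}\ge(1+2\zeta)\sqrt c$.
\end{lemma}

By~\eqref{eq:tail} we may assume that $\#T\le C_1c$. Apply the lemma with $u_0=1+\delta_0/4$ and $u_1=4C_1+8$, and stop the procedure early if $|U|$ exceeds $u_1c$. Then $\#F\le C$. If the procedure stops early, then $D(U)\le C_1c$, which has probability at most $e^{-2c}$ for fixed $U$. Otherwise~\eqref{eq:U} holds, and we apply~\eqref{eq:chernoff} with
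\[
 x=|U|,\qquad y=\big(|\widehat U|^{1/2}+\zeta\sqrt c\big)^2,\qquad\vartheta=\sqrt{y/x},\qquad m=3\#F.
\]
This gives the bound $Ce^{-(1+\zeta)^2c}$. By Lemma~\ref{lem:link}, the total probability is at most $c^Ce^{-(1+\gamma)c}$.

Together with~\eqref{eq:tail} and~\eqref{eq:tight}, these bounds prove Proposition~\ref{prop:circuit}(a). They also prove part (b) for $c\ge c_0$, when $c_0$ is large and $\sigma_0$ is small. Finally, $Z_{c+1}\ge2$ requires a demand node in $K$ with a neighbor in $S$, which has probability at most $pc(c+1)$. Decreasing $\sigma_0$ proves part (b) for $1\le c\le c_0$.

\begin{thebibliography}{99}
\small
\bibitem{ASY} T. Ameen, F. Sentenac and S. H. Yu. A uniformity principle for spatial matching. arXiv:2601.13426, 2026.
\bibitem{ASY2} T. Ameen, F. Sentenac and S. H. Yu. Flexibility allocation in random bipartite matching markets: exact matching rates and dominance regimes. arXiv:2604.02295, 2026.
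\bibitem{AY} T. Ameen and S. H. Yu. Distance flexibility in spatial matching: the value of concentration. arXiv:2609.36361, 2026.
\bibitem{BBID} R. Bhola, S. Biswas, M. M. Islam and K. Damle. Dulmage--Mendelsohn percolation: geometry of maximally-packed dimer models and topologically-protected zero modes on site-diluted bipartite lattices. arXiv:2007.04974, 2020.
\bibitem{BLS} C. Bordenave, M. Lelarge and J. Salez. Matchings on infinite graphs. \emph{Probab. Theory Related Fields} 157:183--208, 2013.
\bibitem{DZ} J. Ding and Z. Zhuang. Long range order for random field Ising and Potts models. arXiv:2110.04531, 2021.
\bibitem{DRY} S. Dughmi, T. Roughgarden and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. \emph{STOC}, 2011.
\bibitem{FFS} D. S. Fisher, J. Fr\"ohlich and T. Spencer. The Ising model in a random magnetic field. \emph{J. Statist. Phys.} 34:863--870, 1984.
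\bibitem{HPPS} A. E. Holroyd, R. Pemantle, Y. Peres and O. Schramm. Poisson matching. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45:266--287, 2009.
\bibitem{JKK} B. Jahnel, D. Kamecke and C. K\"ulske. Lattice random-field Widom--Rowlinson models. arXiv:2605.18744, 2026.
\bibitem{KW} D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41:167--172, 1982.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Led} M. Ledoux. A simple analytic proof of an inequality by P. Buser. \emph{Proc. Amer. Math. Soc.} 121:951--959, 1994.
\bibitem{LL} E. H. Lieb and M. Loss. \emph{Analysis}, second edition. American Mathematical Society, 2001.
\bibitem{PS} R. Peled and Y. Spinka. Long-range order in discrete spin systems. arXiv:2010.03177, 2020.
\bibitem{Sap} A. A. Sapozhenko. On the number of connected subsets with given cardinality of the boundary in bipartite graphs. \emph{Metody Diskret. Analiz.} 45:42--70, 1987.
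\bibitem{Sta} L. L. Stach\'o. On the volume function of parallel sets. \emph{Acta Sci. Math. (Szeged)} 38:365--374, 1976.
\bibitem{Wu} L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields} 118:427--438, 2000.
\end{thebibliography}

\appendix

\section{Supplemental proofs for the allocation theorems}\label{app:allocation}

\subsection{Proof of Lemma~\ref{lem:linear}}

Adding a node or an edge changes the matching size by at most one. Replacing the node counts by Poisson variables and adding the demand outside $\Lambda_n$ therefore gives $\M(\nu_{p,\rho})=\mu_n(\A_n(p,\rho))+o(n)$. For the same reason,
\[
 |\M(\nu_{p,\rho})-\M(\nu_{p',\rho'})|\le n\big(|p-p'|+|c-c'|\big).
\]
Cut $\Lambda_n$ into cubes of a fixed side $h$ and a remainder of volume $o(n)$, and match within each cube. The loss is at most the number of supply nodes in the remainder or within $\rho$ of a cut. So the upper and lower limits of $\M(\nu_{p,\rho})/n$ differ by at most $2k\rho/h$. Letting $h\to\infty$ proves the assertions about $\Phi$.

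We next show that $\M$ is concave, following~\cite{DRY}. Let $M$, $M_x$ and $M_{xy}$ be the matching sizes with no extra supply node, with an extra node $x$, and with extra nodes $x$ and $y$. Along a segment of intensities with direction $\pi$, the second derivative of $\M$ is
\[
 \E\iint(M_{xy}-M_x-M_y+M)\,\pi(dx)\,\pi(dy).
\]
Matching size is the rank function of a matroid on the supply nodes. The integrand equals $-1$ if $x$ and $y$ are parallel non-loops after contracting the existing supply, and it equals zero otherwise. This relation is symmetric and transitive. It depends only on the demand neighborhoods of $x$ and $y$, so it has finitely many classes $\mathcal C$. The double integral is $-\sum_{\mathcal C}\pi(\mathcal C)^2\le0$.

Given $\R_n$, discard the $O(n/L_n)$ nodes with radius above $L_n$. Round each other radius $r_i$ up to a multiple $r_i'$ of $1/L_n$, and let $\nu$ be the product of Lebesgue measure on $\T_n$ and $n^{-1}\sum_i\delta_{r_i'}$. There are at most $L_n^2+1$ classes of radii, so replacing their counts by Poisson variables costs $O(L_n\sqrt n)$. By concavity,
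\[
 \mu_n(\R_n)\le\M(\nu)+o(n)
 \le\M(\nu_{p_n,\rho_n})+\sum_i\psi_n(r_i')-np_n\psi_n(\rho_n)+o(n).
\]
Only $O(n/h)$ radii exceed any fixed $h$. Hence local uniform convergence lets us replace $\psi_n(r_i')$ by $\psi(r_i)$ at a total cost of $o(n)$.

\subsection{Proof of Lemma~\ref{lem:convex}}

Condition on the supply. Consider the matroid whose independent sets are the sets of demand points that can all be matched, and write $\operatorname{cl}$ for its closure. A point of $D$ is a \emph{coloop} if it lies in no circuit of this matroid inside $D$. Equivalently, it is covered by every maximum matching. An extra supply node with open ball $K$ is useless exactly on the event
\[
 \mathcal E(K):=\{\text{every point of }D\cap K\text{ is a coloop of }D\}.
\]

For $a\notin K$, let $\mathcal E(K,a)$ be the event that, in $D\cup\{a\}$, all points of $D\cap K$ are coloops and $a$ is not. Then
\begin{equation}\label{eq:closure}
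 \mathcal E(K,a)=\mathcal E(K)\cap\{a\in\operatorname{cl}(D\setminus K)\}.
\end{equation}
Indeed, on $\mathcal E(K,a)$ no circuit meets $K$, and some circuit contains $a$. Conversely, a point of $\operatorname{cl}(D\setminus K)$ does not change the rank of any set containing $D\setminus K$, so adding it preserves the coloops in $K$.

Let $q(v)=1-\psi_n(r)$, and write $B_r(x)$ for an open ball. The extra node is useful when its nearest non-coloop is within distance $r$. Apply the Mecke formula to that nearest point and use polar coordinates. With $a$ uniform in $\T_n$, with $e$ a uniform unit vector, and with $K_r=B_r(a-re)$, we get
\[
 q(v)=\Prob(\mathcal E(K_r)),\qquad -q'(v)=\Prob(\mathcal E(K_r,a)).
\]
Both probabilities are continuous in $(v,p,\rho)$, since a small change in these parameters is unlikely to change any of the compatibilities that determine the events. By~\eqref{eq:closure},
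\[
 H_n'(v)=\exp(|K_r|)\,\Prob(\mathcal D(K_r,a)),
 \qquad\mathcal D(K,a):=\mathcal E(K)\cap\{a\notin\operatorname{cl}(D\setminus K)\}.
\]
In particular, $H_n'\ge0$.

Suppose that $K\subset K'$ and $a\notin K'$. If $\mathcal D(K,a)$ holds, then $\mathcal D(K',a)$ holds after deleting the demand in $K'\setminus K$, because deletion preserves the remaining coloops and shrinks closures. The configuration after deletion has the law of $D$ conditioned to have no point in $K'\setminus K$. Hence
\[
 \Prob(\mathcal D(K',a))\ge\exp(-|K'\setminus K|)\,\Prob(\mathcal D(K,a)).
\]
For fixed $a$ and $e$, the balls $K_r$ are tangent at $a$ and increase with $r$. So $H_n'$ is nondecreasing. The same nesting of tangent balls underlies the classical concavity of parallel volume in $r^k$; see~\cite{Sta}.

\subsection{Proof of Lemma~\ref{lem:line}}

Convexity gives $0\le\beta\le\eta$ and $1\le H(c)\le1+\eta$. Thus $\lambda>0$, and
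\[
 1-\theta=e^{-c}\big[H(c)+kc(H(c)-\beta)\big]
\]
lies between $1-\eta$ and $1+\eta$ times $e^{-c}(1+kc)$. The logarithm of $e^{-c}(1+kc)$ vanishes at $z_k$, and its derivative is at most $-1/6$ for $c\ge1.2$. Since $(1-\eta)e^{7\eta/6}>1>(1+\eta)e^{-7\eta/6}$, part (i) follows.

Let $\bar H$ equal $H$ on $[0,c]$ and continue linearly with slope $\beta$. Then $\bar H$ is convex, $1\le\bar H\le H$, and $0\le\bar H'\le\eta$. Put $g(v)=1-e^{-v}\bar H(v)$ and $\bar\psi(r)=g(v)\ge\psi(r)$. For $v\ge1.1$, in the sense of distributions,
\begin{equation}\label{eq:curvature}
 r^2\bar\psi''=k^2v^2g''+k(k-1)vg'
 \le k^2ve^{-v}\bar H\,[1-(1-2\eta)v]
 \le-\frac{k^2v^2e^{-v}}{20}.
\end{equation}
So $\bar\psi$ is strictly concave on this range. Its right derivative at $\rho$ is $\lambda$, and hence $\Delta(r)>0$ for $v\ge1.1$ and $r\ne\rho$. Integrating~\eqref{eq:curvature} twice and using $e^{z_k}=1+kz_k$ gives part (iii).

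It remains to prove part (ii) for $0<v\le1.1$. Define $r_0$ by $\kappa_kr_0^k=1.2$. Since $\theta\ge0$ and $\Delta(r_0)\ge0$,
\[
 \theta+\lambda r\ge\frac r{r_0}\psi(r_0)
 \ge\sqrt{v/1.2}\,\big(1-(1+\eta)e^{-1.2}\big)>0.6365\sqrt v.
\]
On the other hand, $(1-e^{-v})/\sqrt v$ increases on $(0,z_2)$. Evaluating it at $1.1$ gives $\psi(r)\le1-e^{-v}<0.6361\sqrt v$.

\section{Supplemental proofs for the circuit estimate}\label{app:circuit}

\subsection{Proof of Lemma~\ref{lem:per}}

Let $W$ be uniform in $B(0)$. The Fourier multiplier of $P$ is $\widehat P(\xi)=\E\cos(\xi\cdot W)$. Put $s=\rho\|\xi\|/\sqrt{k+2}$. The variable $\xi\cdot W$ has variance $s^2$ and fourth moment at most $3s^4$. It is symmetric and unimodal, so it is a mixture of uniform variables on intervals $[-h,h]$. Therefore $\widehat P(\xi)=\E[\sin h/h]\ge-1/4$. The Paley--Zygmund inequality gives $\Prob(h\ge s/2)\ge3/16$, and so
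\[
 \gamma\min\{1,s^2\}\le1-\widehat P(\xi)\le s^2/2.
\]

Let $\varpi(d\xi)=(2\pi)^{-k}|\widehat{\one_X}(\xi)|^2d\xi$. Then
\[
 \per(X)=\tfrac12\E|X\triangle(X+W)|=\int(1-\widehat P)\,d\varpi.
\]
The triangle inequality gives $|X\triangle(X+mW)|\le m|X\triangle(X+W)|$. Hence
\begin{equation}\label{eq:fourier}
 \int\min\{1,m^2s^2\}\,d\varpi\le Cm\per(X).
\end{equation}
In particular, the frequencies with $s\le1/m$ contribute at most $C\per(X)/m$ to the perimeter. Choose an absolute $m$ for which this is at most $\per(X)/2$. On the other frequencies, $1-\widehat P\ge\gamma/m^2$. This proves part (a), which is in the spirit of the reverse isoperimetric inequalities of~\cite{Led}.

For part (b), split $\one_X$ into its frequencies with $ms\le1$ and with $ms>1$. Apply the Poincar\'e inequality in each cube to the first part. Its constant is the side length divided by $\pi$, in every dimension. Bound the second part by its $L^2$ norm. The squared $L^2$ distance from $\one_X$ to its cube averages is then at most twice the left side of~\eqref{eq:fourier}. This squared distance equals $\sum_Q|Q\cap X||Q\setminus X|/|Q|$, which is at least half the sum in part (b).

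\subsection{Proof of Lemma~\ref{lem:link}}

Call a finite set of points \emph{anchored} if each of its components under adjacency contains a point of $K$ or a crossing pair. Let $A_j$ be the Lebesgue measure of the anchored $j$-tuples divided by $j!$, with $A_0=1$. Let $a_j$ be the same quantity for connected tuples. A connected anchored tuple has a spanning tree with a vertex in $K$ or with a crossing edge. Ordered crossing pairs have measure $2c\per(\Omega)$, so Cayley's formula gives
\[
 a_j\le\frac{j^{j-1}}{j!}\big(|K|+2\per(\Omega)\big)c^{j-1}
 \le(ec)^j\big(2+2\per(\Omega)/c\big).
\]
Decomposing into components gives $\sum_jA_jx^j\le\exp(\sum_{j\ge1}a_jx^j)$. With $x=1/(2ec)$, we obtain
\begin{equation}\label{eq:anchored}
 \sum_{j\le4f}A_j\le(2ec)^{4f}e^{2+2\per(\Omega)/c}.
\end{equation}

Let $\Xi$ be an independent unit Poisson process. Condition on a configuration that has a linked set $F$ satisfying $\mathcal E(F)$. For each use of (L2), the covered part of $B(t')$ contains a point of $\Xi$ with probability at least $1-e^{-1/2}>1/3$. By the Harris--FKG inequality, all these points exist with probability at least $3^{-f}$.

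In that case, for each $t\in F$, take $t$, the at most two further nodes that witness (L1) or (L2), and the point of $\Xi$ if one is used. By induction along the order of $F$, these points form an anchored set. It has at most $4f$ points, and at most $3f$ of them are nodes. There are at most $C^f$ ways to specify the process of each point and the subset $F$. The Mecke formula and~\eqref{eq:anchored} complete the proof.

\subsection{Proof of Lemma~\ref{lem:volume}}

Let $X^0=(X^-\cup X^+)^c$ and $O=X^-\cap X^+$. On $O$, condition~\eqref{eq:degree} gives $P\one_O\le\eps$ and $P\one_{X^0}\ge1-2\eps$. The spectral bound in Lemma~\ref{lem:per} gives $P^2\le\frac34P+\frac14$, so $\|P\one_O\|_2^2\le(\frac14+\eps)|O|$. By Cauchy--Schwarz,
\[
 (1-2\eps)|O|\le\langle P\one_O,\one_{X^0}\rangle\le\sqrt{(\tfrac14+\eps)|O||X^0|}.
\]
For small $\eps$, it follows that $|O|\le|X^0|/3$.

The function $d=|\one_{X^-}-P\one_{X^-}|$ has integral $2\per(X^-)$. It is at most one, and by~\eqref{eq:degree} it is at most $\eps+\one_{X^0}+P\one_{X^0}$. Lemma~\ref{lem:per}(a) gives
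\[
 \gamma\per(X^-)\le\int d^2\le2\eps\per(X^-)+2|X^0|.
\]
For small $\eps$, it follows that $\per(X^-)\le C|X^0|$.

We have $\one_{Y^c}-\one_{Y'}=\one_{X^0}-\one_O$. So a cell $Q$ outside $\Theta$ contributes $|X^0\cap Q|-|O\cap Q|$ to the left side of the first claimed inequality. A cell in $\Theta$ contributes at least $|Q|/2\ge\frac25|X^0\cap Q|+\frac1{10}|Q|$. The total is at least
\[
 \tfrac25|X^0|-|O|+\tfrac1{10}|\Theta|\ge\tfrac1{15}\big(|X^0|+|\Theta|\big).
\]

In a cell outside $\Theta$, we have $|Q\setminus Y|\le3\min\{|Q\cap Y|,|Q\setminus Y|\}$. In each cell, $Y$ coincides with $X^-$ or with $X^+$, and $X^+$ differs from the complement of $X^-$ only on $X^0\cup O$. Lemma~\ref{lem:per}(b) therefore gives
\[
 L\le|\Theta|+C\per(X^-)+3\big(|X^0|+|O|\big)\le|\Theta|+C|X^0|.
\]
This proves the first inequality. Finally, $|X^0|\le L$ and $|Y'|=L-|X^0|+|O|\le L$. Hence
\[
 \per(\Omega)\le\per(X^-)+|X^-\triangle\Omega|\le C|X^0|+L+|Y'|\le CL.
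\]

\subsection{Proof of Lemma~\ref{lem:flip}}

We follow the coarse-graining of~\cite{FFS,DZ} and track the dependence on $k$. Take nested dyadic grids whose level-zero cubes are the cells. For $\Omega\in\mathcal F_N$, let $\Omega_j$ be the union of the level-$j$ cubes that are more than half covered by $\Omega$. Then $\Omega_0=\Omega$, and $\Omega_j$ is empty for large $j$. Lemma~\ref{lem:per}(b) gives
\[
 |\Omega_j\triangle\Omega_{j+1}|\le C2^jN.
\]
This difference consists of at most $n_j:=C2^{j(1-k)}N/V$ level-$j$ cubes. Only the levels with $n_j\ge1$ matter. Since $k\ge3$, they satisfy $4^j\le CN/c$.

The parent of each of these cubes meets $\partial\Omega$. List the cubes in their order along the curve in the definition of $\mathcal F_N$, with repetitions to make the length of the list $m=\lfloor n_j\rfloor$. Record the successive differences of their integer coordinates, starting from the origin. Since $\rho$ is at most $\sqrt k$ times the side of a cell, this gives $km$ integers whose absolute values sum to at most $M=\lceil Ck^{3/2}(m+N/c)\rceil$. The number of such lists is at most
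\[
 2^{km}\binom{M+km}{km}\le\big(2e(1+M/(km))\big)^{km}\le\exp\big(Ck^2(j+1)n_j\big),
\]
where the last step uses $V\le8^kc$. The same bound covers the possibility of an empty difference.

The pair $(\Omega_j,\Omega_{j+1})$ is determined by the differences at levels $j$ and above. Since $V\ge2^kc$ and $k^22^{-k}$ is bounded, the number of such pairs is at most
\begin{equation}\label{eq:entropy}
 \exp\big(C(j+1)4^{-j}N/c\big).
\end{equation}
The case $j=0$ gives the bound on $\#\mathcal F_N$.

We use the following consequence of~\cite[Proposition~3.1]{Wu}. If a function $h$ of a Poisson process of total intensity $x$ changes by at most one when a point is added, then
\[
 \Prob(|h-\E h|\ge y)\le2\exp\Big(-\frac{y^2}{2(x+y)}\Big).
\]
Fix a pair $(\Omega_j,\Omega_{j+1})$ and condition on the nodes outside its symmetric difference. The variables $\alpha(\omega^{\Omega_j})$ and $\alpha(\omega^{\Omega_{j+1}})$ have the same conditional law, because reversing types preserves the law of the remaining nodes in $\Lambda$. Each changes by at most one when a node is added. With $y_j=\tau2^{-j/4}N/10$, we obtain
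\[
 \Prob\big(\alpha(\omega^{\Omega_j})-\alpha(\omega^{\Omega_{j+1}})\ge y_j\big)\le4\exp\big(-\gamma2^{-3j/2}N\big).
\]
For large $c_0$, this exponent dominates the one in~\eqref{eq:entropy} at every level. Since $\sum_jy_j<\tau N$, the probability in the lemma is at most
\[
 \sum_{j:\,4^j\le CN/c}4\exp\big(-\gamma2^{-3j/2}N\big)\le C\exp\big(-\gamma c(N/c)^{1/4}\big).
\]

\subsection{Proof of Lemma~\ref{lem:BM}}

Put $u=|U|/c$ and $\hat u=|\widehat U|/c$, so that $\hat u\le2u$ when $\eps'\le1/2$. By the Riesz rearrangement inequality~\cite[Theorem~3.7]{LL}, the quantity $\langle\one_{\widehat U},P\one_U\rangle$ does not decrease when both sets are replaced by centered balls of the same volumes. Hence, if $\hat u>0$ and $W,W'$ are independent and uniform in the unit ball,
\begin{equation}\label{eq:riesz}
 \Prob\big(\|\hat u^{1/k}W+W'\|\le u^{1/k}\big)\ge1-\eps'.
\end{equation}

Suppose that the lemma fails. Then there is a sequence with $\eps'\to0$ along which $u$ and $\hat u$ converge to limits satisfying $\sqrt u-\sqrt{\hat u}\le1$. We may assume that $k$ is constant or tends to infinity. The limit $\hat u$ is positive, because $u\ge u_0>1$.

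If $k\to\infty$, the norm in~\eqref{eq:riesz} tends to $\sqrt2$ in probability while $u^{1/k}\to1$, a contradiction. If $k$ is constant, then~\eqref{eq:riesz} forces $u^{1/k}\ge\hat u^{1/k}+1$ in the limit. Since $k/2>1$, this gives $\sqrt u>\sqrt{\hat u}+1$, again a contradiction.

\end{document}
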